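# Learning Crowd Selection Across Microtasks in the Bandit Survey Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bandit survey problem of Abraham, Alonso, Kandylas and Slivkins, a multiple-choice microtask is answered by adaptively polling $k$ crowds that agree on the most likely option. The best polling policy depends on how the crowds' qualities vary together across microtasks. We ask how many *unlabeled* microtasks are needed to compete with the best fully adaptive policy for this unknown, arbitrarily correlated distribution.

With two options, polynomially many suffice. To come within $\eta$ of the optimal error rate with $1+\gamma$ times the budget, $k^{\Theta(\log(1/\eta)/\gamma)}$ microtasks are necessary and sufficient, for $k^{-1/5}\le\eta\ll\gamma\le1$. The upper bound assumes nothing about gaps, costs or correlations. With three options, $2^{\Omega(k)}$ microtasks are needed even with $\Omega(k)$ times the budget. For two options and fixed $\eta$, we also give a polynomial-time learner that uses $O(k)$ microtasks and $O(\log k)$ times the budget.

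## 1 Introduction

A requester who needs labels can usually buy them from several sources. The sources differ in price, and which one is reliable changes from question to question. The *bandit survey problem* [AAKS13] models this situation: an algorithm decides which source to ask next, when to stop, and what to answer.

**One microtask versus many.** The algorithms of [AAKS13] treat each microtask in isolation, so they explore the sources anew every time. That paper points out that worst-case guarantees may be too pessimistic, while guarantees for a typical distribution of microtasks require knowing the distribution. It leaves learning across microtasks as an open direction.

Knowing the distribution is valuable, because a few cheap responses may reveal what kind of microtask is at hand and hence whom to ask next. Learning it looks infeasible. It is an arbitrary distribution in at least $k$ dimensions, a policy may branch on exponentially many histories, and nobody supplies the correct answers. We show that the best policy can nevertheless be matched after polynomially many microtasks.

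**Our model.** There are $k$ crowds and $n$ options. A *microtask* $\tau=(x^*,D_1,\dots,D_k)$ consists of a correct option $x^*$ and a response distribution $D_i$ for each crowd, such that $x^*$ is a most probable option of every $D_i$. Asking crowd $i$ costs a known amount $c_i>0$ and returns an independent sample from $D_i$. The *gap* $\epsilon_i$ is the difference between the two largest probabilities in $D_i$.

A *policy* is any adaptive, possibly randomized, algorithm that asks crowds and then outputs an option. It has *budget* $b$ if it never spends more than $b$.

A *workload* $\mu$ is a distribution over microtasks that is invariant under renaming the options. The requester can enforce invariance by shuffling the names. Some such condition is needed: if all gaps are zero and the first option is always correct, responses cannot reveal this.

Write $\mathrm{err}_\mu(\pi)$ and $\mathrm{cost}_\mu(\pi)$ for the error rate and expected cost of $\pi$ on a microtask drawn from $\mu$. The *Bayes benchmark* is
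$$\mathrm{OPT}(\mu)=\min\{\mathrm{err}_\mu(\pi):\ \pi\text{ has budget }1\}.$$
The unit of money is arbitrary. We discard crowds that the benchmark cannot afford, so $c_i\le1$.

A *learner* receives $M$ independent training microtasks from $\mu$, buys responses on them, and outputs a policy. It never sees $x^*$ or the $D_i$.

**More than two options.** Let $\chi_i^2=n\sum_x(D_i(x)-1/n)^2$. For $\kappa\ge1$, a microtask has *spread at most $\kappa$* if $\chi_i^2\le\kappa\epsilon_i^2$ for all $i$. Let $\mathcal T_\kappa$ be the compact set of such microtasks.

With two options $\chi_i^2=\epsilon_i^2$, so **every two-option microtask lies in $\mathcal T_1$**. With $n$ options, $\kappa=n-1$ suffices if each crowd spreads its mistakes evenly over the wrong options.

**Our approach.** To overfit, a policy must recognize which microtask it faces. With two options, a crowd differs from a fair coin only by leaning toward the correct answer. A policy that has gathered much information about the microtask has therefore spent its money on crowds from which the answer can be extracted cheaply. The responses already in hand may not reveal the answer, but a few more will.

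We build a prior-free stopping rule, the *monitor*, that buys these extra responses. The learner then only has to handle histories that carry little information. On those histories likelihood ratios are bounded, and all adaptive policies generalize at once.

**Our contributions.**

**(1)** With $n(k/\eta)^{O(\kappa\log(1/\eta)/\gamma)}$ training microtasks, one can learn a policy with budget $1+\gamma$ and error rate $\mathrm{OPT}+\eta$ (Theorem 3). The bound does not depend on the costs or on how many responses the budget buys. This learner is not computationally efficient.

**(2)** For two options the exponent $\log(1/\eta)/\gamma$ is optimal up to a constant factor, even for learners that are told everything about their training microtasks (Theorem 7).

**(3)** For three options and no bound on the spread, exponentially many microtasks are needed (Theorem 9). This gives a precise form to the observation in [AAKS13] that more than two options are much harder.

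**(4)** A polynomial-time learner reaches the same error rate with a number of microtasks linear in $k$ and a budget logarithmic in $k$ (Theorem 10).

**(5)** Polynomial learnability extends to expected cost under an error constraint, to monetary penalties, and to microtasks in adversarial order (Section 7).

**Preliminaries and notation.** The *rate* of crowd $i$ is $r_i=\epsilon_i^2/c_i$. We write $\mathbb P_0$ and $\mathbb E_0$ for a run in which all responses are uniformly random. Throughout, $\eta\in(0,\frac12]$, and $O(\cdot)$ hides absolute constants. We use two standard facts.

- **(F1)** The empirical distribution of $N$ samples differs from the true one by $u$ or more on some option with probability at most $2e^{-Nu^2/2}$. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality [Mas90].
- **(F2)** Consider a class of $[0,1]$-valued functions whose sets $\{f>u\}$, $u>0$, have VC dimension at most $d$. With probability at least $1-\eta$, all their averages over $M$ independent samples are within $O(\sqrt{(d+\log(1/\eta))/M})$ of their means. This is the VC bound [Tal94], integrated over $u$.

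Unlike [AAKS13], we allow zero gaps. This strengthens the upper bounds and is inessential in the lower bounds. Replacing each $D_i$ by $(1-\zeta)D_i+\zeta\delta_{x^*}$ makes all gaps positive and changes the error rate of an $N$-query policy by at most $\zeta N$.

**Map of the paper.** Sections 2 and 3 construct the monitor. Section 4 proves the main upper and lower bounds. Section 5 treats three options, Section 6 the efficient learner, and Section 7 other objectives. Related work and open questions follow.

## 2 A warm-up: single-crowd trials

A *trial* $(i,\rho)$ tries to extract the answer from crowd $i$, on the guess that $r_i\ge\rho$. Most guesses will be wrong, so failure must be cheap whatever the true gap is. We achieve this with thresholds that decrease from stage to stage.

Fix $\lambda\ge1$ and let $S$ be the least integer with $16^S\ge\lambda$. Put $\theta=\sqrt{\rho c_i}$. If $\theta>1$, the trial is *inconclusive* and costs nothing. Otherwise, in stage $m=0,\dots,S$ it buys $\lceil2^{13}16^m/\theta^2\rceil$ fresh responses from crowd $i$. It stops as inconclusive if their empirical gap is below $(1+2^{-m})\theta/4$. If all stages are passed, it returns the most frequent option of the last stage.

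**Lemma 1.** *There is an absolute constant $C_0$ such that, on every microtask:*

- *(a) the trial costs at most $C_0\lambda/\rho$;*
- *(b) $\mathbb E[\text{cost}\cdot\mathbf 1\{\text{inconclusive}\}]\le C_0/\rho$;*
- *(c) it returns a wrong option with probability at most $e^{-\lambda}$;*
- *(d) if $r_i\ge\rho$, it returns an option with probability at least $1/2$.*

*Proof.* If $\theta>1$ then $r_i<\rho$ and all claims are trivial. Otherwise stages $0,\dots,m$ cost $O(16^mc_i/\theta^2)=O(16^m/\rho)$ in total, which gives (a).

Draw the samples for all stages in advance. Call stage $m$ *accurate* if its empirical gap is within $2^{-m}\theta/16$ of $\epsilon_i$. The gap is 2-Lipschitz in the maximum norm, so by (F1) stage $m$ is inaccurate with probability at most $2\exp(-4^{m+1})$.

If the trial stops as inconclusive at stage $m\ge1$, the empirical gaps of stages $m-1$ and $m$ differ by more than $2^{-m}\theta/4$. Then one of these stages is inaccurate, which has probability at most $4\exp(-4^m)$. Since $\sum_m16^m\exp(-4^m)<\infty$, (b) follows.

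A wrong option requires some frequency in the last stage to be off by at least $\theta/8$. By (F1) this has probability at most $2e^{-64\lambda}$, giving (c).

If $r_i\ge\rho$ then $\epsilon_i\ge\theta$, and every accurate stage is passed. Since $\sum_m2\exp(-4^{m+1})<\frac12$, (d) follows. ∎

## 3 A prior-free stopping rule for many crowds

The monitor is shown a coordinatewise nondecreasing sequence of vectors $w\in\mathbb R_+^k$ with $\sum_iw_i\le1$. After each vector it may buy responses, and it may *halt* with an option.

In our main application, $w_i$ is the money that another policy has spent on crowd $i$. Then $\langle w,r\rangle$ is the sum of the squared gaps over that policy's queries.

**Lemma 2.** *For every $\gamma>0$ there are a monitor and a threshold*
$$K=\Theta\!\left(\frac{\log(k/\eta)\,\log(1/\eta)}{\gamma}\right)$$
*such that, for every microtask and every fixed sequence of vectors:*

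- *(a) the monitor spends at most $\gamma$;*
- *(b) it halts with a wrong option with probability at most $\eta$;*
- *(c) if some vector has $\langle w,r\rangle\ge K$, then with probability at least $1-2\eta$ it halts no later than the first such vector.*

*Proof.* Set
$$\lambda=10\ln\frac{2k}{\eta},\qquad\alpha=\frac{\gamma}{16C_0\lambda},\qquad K=\frac{6\ln(1/\eta)}{\alpha}.$$
The *levels* are $\rho=2^jK/4$ for $j=0,\dots,\lceil\log_2k\rceil+2$. There are at most $\lambda$ levels. The largest is at least $kK$, and their sum is at most $4kK$.

For each crowd $i$ and level $\rho$, draw an independent Poisson process on $[0,\infty)$ of intensity $\alpha\rho$. When shown $w$, the monitor runs one trial $(i,\rho)$ for each unused point of this process in $[0,w_i+1/k]$. It halts when a trial returns an option. If a query would take its spending above $\gamma$, it switches off permanently. This ensures (a).

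For the analysis, imagine that all triggered trials are run, with no halting and no spending limit. Since $\sum_i(w_i+1/k)\le2$, the expected number at level $\rho$ is at most $2\alpha\rho$. The expected total is at most $8\alpha kK=48k\ln(1/\eta)$. Lemma 1(c) and a union bound give (b).

We next show that switching off is unlikely. Each trial costs at most
$$h=\frac{4C_0\lambda}{K}=\frac{\gamma}{24\ln(1/\eta)}\le\frac\gamma2 .$$
The total cost $W$ of the inconclusive trials is compound Poisson. By Lemma 1(b), $\mathbb EW\le2\alpha C_0\lambda=\gamma/8$. Using $e^z-1\le2z$ on $[0,1]$, we get $\mathbb Ee^{W/h}\le e^{\gamma/(4h)}$. Hence
$$\mathbb P[W>\gamma/2]\le e^{-\gamma/(4h)}\le\eta.$$
If $W\le\gamma/2$, the monitor can afford every trial up to and including the first conclusive one.

Finally, suppose $\langle w,r\rangle\ge K$. Then
$$\sum_{i:\,r_i\ge K/4}(w_i+1/k)\min(r_i,kK)\ \ge\ 3K/4 .$$
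Indeed, if some $r_i\ge kK$, that term alone is at least $K$. Otherwise, the omitted crowds contribute at most $K/4$ to $\langle w,r\rangle$.

Each crowd in this sum has a level $\rho$ with $\frac12\min(r_i,kK)\le\rho\le r_i$. By Lemma 1(d), the number of conclusive trials triggered up to $w$ is Poisson with mean at least $3\alpha K/16\ge\ln(1/\eta)$. It is zero with probability at most $\eta$, which proves (c). ∎

## 4 Crowd selection against the Bayes benchmark

### 4.1 The learning algorithm

Fix $\gamma\in(0,1]$, take $K$ from Lemma 2, and put $\Lambda=e^{\kappa K}/\eta$.

**Monitored policies.** For a policy $\pi$ with budget 1, define $\pi^+$ as follows. Run $\pi$, and before each of its actions, including its final output, show its spending vector to the monitor. If the monitor halts, output the monitor's option. The monitor's responses are never shown to $\pi$. The policy $\pi^+$ has budget $1+\gamma$.

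**Clipped objectives.** A *tally* $s$ records the number $s_{ix}$ of times crowd $i$ has answered $x$. The likelihood ratio of microtask $\tau$ against uniform responses is
$$\ell_\tau(s)=\prod_{i,x}\big(nD_i(x)\big)^{s_{ix}}.$$
In a run of $\pi$, let $i_t$ be the $t$-th crowd asked and $s_t$ the tally after $t$ responses. Let $T$ be the number of queries and $X$ the output. For any distribution $\nu$ over microtasks, define
$$\mathrm{err}^\Lambda_\nu(\pi)=\mathbb E_{\tau\sim\nu}\,\mathbb E_0\big[\mathbf 1\{X\ne x^*\}\min(\Lambda,\ell_\tau(s_T))\big],$$
$$\mathrm{cost}^\Lambda_\nu(\pi)=\mathbb E_{\tau\sim\nu}\,\mathbb E_0\Big[\sum_{t=1}^Tc_{i_t}\min(\Lambda,\ell_\tau(s_{t-1}))\Big].$$
Without the clipping at $\Lambda$, these would be exactly $\mathrm{err}_\nu(\pi)$ and $\mathrm{cost}_\nu(\pi)$.

**The learner.** Compare tuples of response distributions by the metric
$$d(D,D')^2=\sum_i\big\|\sqrt{D_i}-\sqrt{D_i'}\big\|_2^2\,/\,c_i .$$

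1. On each training microtask, buy $\lceil kn/(\eta^2c_i)\rceil$ responses from each crowd $i$. Take a member of $\mathcal T_\kappa$ that is $d$-closest to the empirical distributions, and rename its options uniformly at random. Call the result the *fitted* microtask.
2. Let $\hat\mu$ be the empirical distribution of the fitted microtasks. Among the finitely many deterministic policies with budget 1, let $\hat\pi$ minimize $\mathrm{err}^\Lambda_{\hat\mu}$.
3. Output $\hat\pi^+$.

### 4.2 Analysis: upper bound

**Theorem 3.** *Let $\mu$ be any workload on $\mathcal T_\kappa$. In particular, for $n=2$ take $\kappa=1$ and any workload at all. With*
$$M=n\,(k/\eta)^{O(\kappa\log(1/\eta)/\gamma)}$$
*unlabeled training microtasks, and spending $O(k^2n/\eta^2)$ on each, one can learn a policy with budget $1+\gamma$ whose error rate is at most $\mathrm{OPT}(\mu)+\eta$ with probability at least $1-\eta$.*

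The proof uses three lemmas. The first shows that the monitor takes care of whatever clipping ignores.

**Lemma 4.** *For every distribution $\nu$ on $\mathcal T_\kappa$ and every policy $\pi$ with budget 1,*
$$\mathrm{err}_\nu(\pi^+)-4\eta\le\mathrm{err}^\Lambda_\nu(\pi)\le\mathrm{err}_\nu(\pi),$$
$$\mathrm{cost}_\nu(\pi^+)-\gamma-3\eta\le\mathrm{cost}^\Lambda_\nu(\pi)\le\mathrm{cost}_\nu(\pi).$$

*Proof.* The right-hand inequalities are immediate. For the others, fix $\tau$ and consider the full run of $\pi$ on $\tau$, as if the monitor never interrupted it. Let $I_t=\sum_{u\le t}\epsilon_{i_u}^2$.

A query to crowd $i$ multiplies $\ell_\tau$ by a factor with mean
$$n\sum_xD_i(x)^2=1+\chi_i^2\le e^{\kappa\epsilon_i^2}.$$
So $\ell_\tau(s_t)e^{-\kappa I_t}$ is a nonnegative supermartingale. By Ville's maximal inequality, it stays below $1/\eta$ with probability at least $1-\eta$. In that case $I_t<K$ implies $\ell_\tau(s_t)\le\Lambda$.

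The monitor's randomness and responses are independent of this run, so we can condition on the run and apply Lemma 2(c). It follows that, with probability at least $1-3\eta$, every action that $\pi$ takes inside $\pi^+$ occurs at a tally with $\ell_\tau\le\Lambda$. Together with Lemma 2(a,b), this gives
$$\mathrm{err}_\tau(\pi^+)\le4\eta+\mathbb P_\tau[X\ne x^*,\ \ell_\tau(s_T)\le\Lambda],$$
$$\mathrm{cost}_\tau(\pi^+)\le\gamma+3\eta+\mathbb E_\tau\sum_{t\le T}c_{i_t}\mathbf 1\{\ell_\tau(s_{t-1})\le\Lambda\}.$$
Change measure to $\mathbb P_0$, use $\ell\,\mathbf 1\{\ell\le\Lambda\}\le\min(\Lambda,\ell)$, and average over $\tau$. ∎

The second lemma shows that clipped objectives generalize. It takes a supremum over tallies, which avoids counting policies.

**Lemma 5.** *Let $\hat\nu$ be the empirical distribution of $M\ge C\Lambda^2(kn+\log(1/\eta))/\eta^2$ samples from $\nu$, for a large constant $C$. With probability at least $1-\eta$, replacing $\nu$ by $\hat\nu$ changes $\mathrm{err}^\Lambda(\pi)$ and $\mathrm{cost}^\Lambda(\pi)$ by at most $\eta$, simultaneously for all $\pi$ with budget 1.*

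*Proof.* Define $f_s(\tau)=\min(\Lambda,\ell_\tau(s))$ and $f_{s,x}(\tau)=\mathbf 1\{x^*\ne x\}f_s(\tau)$.

For $0<u<\Lambda$, the set $\{f_s>u\}$ is a halfspace in the $kn$ coordinates $\ln(nD_i(x))$. Zero probabilities do not affect the VC dimension: on finitely many points and sets, they can be replaced by tiny positive numbers without changing any membership. So these sets have VC dimension $O(kn)$. For each fixed $x$, the same holds for the sets $\{f_{s,x}>u\}$.

Apply (F2) to each of these $n+1$ classes and take a union bound. With probability at least $1-\eta$, the means of all $f_s$ and $f_{s,x}$ under $\nu$ and $\hat\nu$ differ by at most $\eta$. The claim follows because
$$\mathrm{err}^\Lambda_\nu(\pi)=\mathbb E_0\big[\mathbb E_\nu f_{s_T,X}\big],\qquad\mathrm{cost}^\Lambda_\nu(\pi)=\mathbb E_0\sum_{t\le T}c_{i_t}\,\mathbb E_\nu f_{s_{t-1}},$$
where $\sum_tc_{i_t}\le1$ and $\mathbb P_0$ does not depend on $\nu$. ∎

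The third lemma shows that labels are unnecessary. Let $\mu'$ be the distribution of a fitted microtask.

**Lemma 6.** *For every policy with budget 2, the error rates under $\mu$ and $\mu'$ differ by at most $3\eta$, and the expected costs differ by at most $6\eta$.*

*Proof.* If $\tilde D_i$ is the empirical distribution of $N_i$ responses, then
$$\mathbb E\big\|\sqrt{\tilde D_i}-\sqrt{D_i}\big\|_2^2\le\mathbb E\sum_{x:\,D_i(x)>0}\frac{(\tilde D_i(x)-D_i(x))^2}{D_i(x)}\le\frac n{N_i}.$$
Hence $\mathbb E\,d(\tilde D,D)\le\eta$. The closest member $(\hat x,\hat D)$ of $\mathcal T_\kappa$ therefore satisfies $\mathbb E\,d(\hat D,D)\le2\eta$.

If $\hat x\ne x^*$, swap these two names in $(\hat x,\hat D)$. For every $i$ we have $\hat D_i(\hat x)\ge\hat D_i(x^*)$ and $D_i(x^*)\ge D_i(\hat x)$. By the rearrangement inequality, the swap does not increase the distance to $D$.

Now apply one uniformly random renaming to both microtasks. This couples $\mu$ and $\mu'$ so that the correct options coincide and the expected distance is at most $2\eta$. By Claim 13 in the Appendix, the expected total variation distance between the two runs is at most $2\sqrt2\,\eta\le3\eta$. Both statements follow. ∎

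*Proof of Theorem 3.* Let $\pi^*$ attain $\mathrm{OPT}(\mu)$. The fitted microtasks are independent samples from $\mu'$, which is supported on $\mathcal T_\kappa$. On the event of Lemma 5 for $\nu=\mu'$,
$$\begin{aligned}\mathrm{err}_\mu(\hat\pi^+)&\le\mathrm{err}^\Lambda_{\mu'}(\hat\pi)+7\eta&&\text{by Lemmas 6 and 4}\\&\le\mathrm{err}^\Lambda_{\mu'}(\pi^*)+9\eta&&\text{by Lemma 5 and the choice of }\hat\pi\\&\le\mathrm{OPT}(\mu)+12\eta&&\text{by Lemmas 4 and 6.}\end{aligned}$$
Since $\Lambda=(k/\eta)^{O(\kappa\log(1/\eta)/\gamma)}$, Lemma 5 requires the stated number of microtasks. Replace $\eta$ by $\eta/12$. ∎

### 4.3 Analysis: a matching lower bound

The logarithm of the bound in Theorem 3 is a product of three factors: $\log(k/\eta)$, $\log(1/\eta)$ and $1/\gamma$. All three are necessary together.

**Theorem 7.** *There is a constant $c>0$ with the following property. Let $n=2$, $k\ge1/c$, $\gamma\le1$ and $k^{-1/5}\le\eta\le c\gamma$. For suitable uniform costs, every learner that uses*
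$$M\le k^{\,c\ln(1/\eta)/\gamma}$$
*training microtasks and outputs a policy with budget $1+\gamma$ has expected error rate at least $\mathrm{OPT}(\mu)+\eta$ on some workload $\mu$. This holds even if the learner is told $x^*$ and all $D_i$ for its training microtasks.*

The workload mixes two kinds of microtasks. The first kind forces a policy to spend almost all its budget asking each crowd a few times. The second kind hides the answer in those same responses, in a code that the benchmark knows. Without the code, the answer must be found with the leftover budget.

**The construction.** The options are $\pm1$, and $x^*$ is uniform. Each crowd costs $1/B$, where $B=\lfloor2k(1+\gamma)\rfloor$. A policy with budget $1+\gamma$ thus makes at most $2k+6\gamma k\le8k$ queries. Throughout, $k$ is sufficiently large.

In a *needle* microtask, one uniformly random crowd has gap 1 and the others have gap 0.

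For a small constant $c_1\le1$ to be chosen, put
$$a=\frac{c_1\ln(1/\eta)}{\gamma},\qquad J=\Big\lfloor\frac{\log_2k}{10}\Big\rfloor,\qquad H=aJ,\qquad R=\lceil5\ln k\rceil.$$
In a *diffuse* microtask the gaps are independent. Each equals $2^{-j}$ with probability $p_j=4^ja/k$, for $j=J+1,\dots,2J$, and equals 0 otherwise. Write $\bar\epsilon=\sum_jp_j2^{-j}$ for the mean gap. Since $a\le k^{1/4}$ and $2^{2J}\le k^{1/5}$,
$$\sum_jp_j\le\tfrac12,\qquad k\bar\epsilon^{\,2}\le1,\qquad k\,\mathbb E\epsilon_i^2=H.\tag{1}$$

**Lemma 8.** *There are absolute constants $c_2,C_2>0$, independent of $c_1$, such that every policy with at most $2k+6\gamma k$ queries has error rate at least $\gamma$ on needle microtasks or at least $c_2e^{-C_2\gamma a}$ on diffuse microtasks.*

*Proof.* Suppose the error rate on needle microtasks is below $\gamma$. Call a query *deep* if it is not among the first $R$ queries to its crowd.

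*Step 1: under $\mathbb P_0$, few queries are deep.* Let $V$ be the number of crowds that have never given the response $X$, the policy's output.

Consider the needle microtask with answer $-x$ and needle $i$. Its likelihood ratio against $\mathbb P_0$ is at least 1 on every run in which crowd $i$ never answers $x$. Averaging over $i$ and $x$, the needle error rate is at least $\mathbb E_0V/(2k)$. By Markov's inequality, $V\le16\gamma k$ with probability at least $7/8$.

For $x=\pm1$, let $A_x$ count the queries made to crowds that had not yet answered $x$. Let $G_x$ count the crowds that have answered $x$. Under $\mathbb P_0$, the difference $A_x-2G_x$ is a martingale with increments in $\{0,\pm1\}$. So at the end of the run $|A_x-2G_x|\le\gamma k$ for both $x$, except with probability $16/(\gamma^2k)=o(1)$. When these events hold,
$$A_X\ge2(k-V)-\gamma k\ge2k-33\gamma k.$$

Except with probability $2k2^{-R}=o(1)$, no crowd starts with $R$ equal responses. Then no query counted by $A_X$ is deep. Hence, with probability at least $1/2$, there are at most $39\gamma k$ deep queries.

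Abort the policy whenever it is about to exceed $39\gamma k$ deep queries. It still finishes with some fixed output, say $-1$, with $\mathbb P_0$-probability at least $1/4$. Call this event $\mathcal E$. Let $\mathbb P_+$ be the law of the aborted policy's run on a diffuse microtask with $x^*=+1$.

*Step 2: $\mathrm{KL}(\mathbb P_0\|\mathbb P_+)=O(1+\gamma a)$.* The point is that the bound has no factor $J$. The likelihood ratio is $\prod_i(1+z_i)$, where
$$z_i=\sum_jp_j(\ell_{ij}-1)\ge-\tfrac12,\qquad\ell_{ij}=\prod_{\text{responses }y\text{ of crowd }i}(1+2^{-j}y).$$
Under $\mathbb P_0$, each $\ell_{ij}$ evolves as a martingale with mean 1. Let $\ell'_{ij}$ be this martingale frozen when it first exceeds 2, so that $\ell'_{ij}\le3$. Split $z_i=u_i+v_i$, where
$$u_i=\sum_jp_j(\ell'_{ij}-1),\qquad v_i=\sum_jp_j(\ell_{ij}-\ell'_{ij}).$$
For $z=u+v\ge-\frac12$ we have $z-\ln(1+z)\le\min(z^2,|z|)\le4u^2+2|v|$. Since $\mathbb E_0z_i=0$,
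$$\mathrm{KL}(\mathbb P_0\|\mathbb P_+)\le\sum_i\big(4\,\mathbb E_0u_i^2+2\,\mathbb E_0|v_i|\big).\tag{2}$$

Let $N_i$ be the number of queries to crowd $i$. Each one changes $\ell'_{ij}$ by at most $2\cdot2^{-j}$, so $\mathbb E_0(\ell'_{ij}-1)^2\le4\cdot4^{-j}\,\mathbb E_0N_i$. Minkowski's inequality gives $\mathbb E_0u_i^2\le4\bar\epsilon^{\,2}\,\mathbb E_0N_i$. By (1), $\sum_i\mathbb E_0u_i^2\le32$.

Let $F_{ij}$ be the event that $\ell'_{ij}$ gets frozen. By optional stopping,
$$\mathbb E_0|\ell_{ij}-\ell'_{ij}|\le\mathbb E_0[(\ell_{ij}+\ell'_{ij})\mathbf 1_{F_{ij}}]\le6\,\mathbb P_0[F_{ij}].$$
Let $Z_i\ge0$ be the maximum of the running sum of the deep responses of crowd $i$. Since $1+z\le e^z$, the event $F_{ij}$ requires the running sum of all its responses to exceed $2^j\ln2$. As $R\le2^J/10$, this forces $Z_i\ge2^{j-1}$. Therefore
$$\sum_jp_j\mathbf 1_{F_{ij}}\le\frac ak\sum_{j:\,2^j\le2Z_i}4^j\le\frac{6a}kZ_i^2 .$$
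By Doob's inequality, $\mathbb E_0Z_i^2$ is at most 4 times the expected number of deep queries to crowd $i$. There are at most $39\gamma k$ deep queries in all, so $\sum_i\mathbb E_0|v_i|=O(\gamma a)$. Substituting in (2) completes this step.

*Step 3.* By data processing,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_+)\ge\tfrac14\ln\frac1{\mathbb P_+[\mathcal E]}-\ln2.$$
So $\mathbb P_+[\mathcal E]\ge e^{-O(1+\gamma a)}$. The original policy's error rate on diffuse microtasks is at least $\frac12\mathbb P_+[\mathcal E]$. ∎

*Proof of Theorem 7.* Take $c_1=\min(1,1/(2C_2))$. Then $c_2e^{-C_2\gamma a}\ge c_2\sqrt\eta$. For small $c$, both bounds in Lemma 8 are at least $8\eta$.

Draw a *codebook* of $Q=\lceil e^{H/50}\rceil$ independent diffuse gap vectors. With probability $1/2$ the workload $\mu$ produces a needle microtask. Otherwise it produces a uniformly chosen codeword with a uniform answer.

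*The benchmark.* Consider the following policy, which knows the codebook and guesses if it runs out of budget.

1. Ask each crowd until it answers $-1$ or has been asked $R$ times. If some crowd gave $R$ responses $+1$, output $+1$.
2. Otherwise let $Y\in\{\pm1\}^k$ be the vector of first responses. If some codeword $\epsilon$ has $|\langle\epsilon,Y\rangle|\ge H/2$, output the sign of this inner product.
3. Otherwise output $-1$.

We bound its error rate averaged over the codebook. Condition on the kind of microtask, on $x^*$, and on the position of the needle or the index of the codeword. The crowds are then independent.

Step 1 needs at most $2k+4k\bar\epsilon+R=2k+O(\sqrt k)$ queries in expectation, with variance $O(k)$. It exceeds $B$ with probability $O(1/(\gamma^2k))=o(\eta)$. Some crowd other than a needle gives $R$ responses $+1$ with probability at most $k(2/3)^R\le1/k$.

For each codeword, $x^*\langle\epsilon,Y\rangle$ is a sum of $k$ independent terms in $[-1,1]$ whose second moments add up to $H$. Its mean is $H$ for the codeword in use, if there is one. For every other codeword the mean is at most 1 in absolute value, by (1). By Bernstein's inequality, each sum deviates from its mean by $H/3$ or more with probability at most $2e^{-H/22}$. The probability that any of them does is at most
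$$2Qe^{-H/22}\le4e^{-H/50}\le\eta/2,$$
because $H\ge c_1J\ln(1/\eta)$ and $J$ is large.

Outside these events the policy is correct. Hence $\mathbb E\,\mathrm{OPT}(\mu)\le\eta$.

*The learner.* For small $c$ we have $M\le Q/2$. Condition on the training microtasks, the indices of their codewords, and the learner's coins. This fixes the learned policy.

A test microtask is a needle microtask with probability $1/2$. With probability at least $1/4$ it uses an unseen codeword, and then it is a fresh diffuse microtask. By Lemma 8, the expected error rate is at least $\frac14\cdot8\eta=2\eta$.

Thus the learner's excess error, averaged over codebooks, is at least $\eta$. Some codebook attains this. ∎

## 5 Three options

With three options, a crowd can be far from uniform while favoring neither of the top two. It can then describe the microtask without giving away the answer.

**Theorem 9.** *Let $n=3$ and let $k$ be even. There are costs such that the following holds. Every learner that uses $M\le2^{k/2}/10$ fully revealed training microtasks, and outputs a policy with budget $k/40$, has expected error rate at least $2/5$ on some workload with $\mathrm{OPT}\le1/k$.*

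*Proof.* Let $m=k/2$ and $R=\lceil10\ln k\rceil$. There are $m$ *cheap* crowds of cost $1/(kR)$ and $m$ *experts* of cost $1/2$. Draw a uniformly random function $g:\{0,1\}^m\to\{1,\dots,m\}$.

To generate a microtask, draw a uniform ordered pair $(x^*,y)$ of distinct options and a uniform string $z\in\{0,1\}^m$. Cheap crowd $i$ is uniform on $\{x^*,y\}$ if $z_i=0$, and uniform on all three options if $z_i=1$. Expert $g(z)$ always answers $x^*$. The other experts are uniform on $\{x^*,y\}$.

A policy that knows $g$ asks each cheap crowd $R$ times and checks whether all three options appear. This recovers $z$ except with probability $3m(2/3)^R\le1/k$. It then asks expert $g(z)$ once. Its budget is 1, so $\mathrm{OPT}\le1/k$.

For the learner, with probability at least $9/10$ the test string $z$ did not occur in training. In that case $g(z)$ is uniform and independent of the learned policy. Couple the real run with one in which all experts are uniform on $\{x^*,y\}$. The two runs agree until expert $g(z)$ is asked.

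Given $z$ and the unordered pair $\{x^*,y\}$, the second run is independent of $g(z)$ and of which member of the pair is correct. It asks at most $m/10$ experts. So with probability at least $\frac9{10}\cdot\frac12$ it both misses $g(z)$ and errs. The expected error rate is at least $0.9\cdot0.45>2/5$, and some $g$ attains this. ∎

## 6 Efficient crowd selection with a fixed distribution

The randomized benchmark of [AAKS13] draws crowds from one fixed distribution. We show that a single distribution, shared by all microtasks and fed to the monitor, competes with every adaptive policy at a logarithmically larger budget.

**Theorem 10.** *For workloads on $\mathcal T_\kappa$, there is a learner that uses $O((k+\log(1/\eta))/\eta^2)$ unlabeled microtasks and outputs a policy with budget*
$$O\big(\kappa\,\eta^{-2}\log(1/\eta)\log(k/\eta)\big)$$
*whose error rate is at most $\mathrm{OPT}(\mu)+\eta$ with probability at least $1-\eta$. The learner and the policy run in expected time polynomial in $k$, $n$, $\kappa$, $1/\eta$ and $1/\min_ic_i$.*

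*Proof.* Let $\phi(z)=\min(1,\frac1n+2\sqrt{\kappa z})$. For $w\ge0$ with $\sum_iw_i\le1$, define the concave function $\Phi(w)=\mathbb E_\mu\,\phi(\langle w,r\rangle)$.

*The benchmark is correct with probability at most $\max_w\Phi(w)$.* Given $\pi$ with budget 1, let $w_i$ be its expected spending on crowd $i$ under $\mathbb P_0$. Fix $\tau$, and let $\ell'$ be the final value of the $\mathbb P_0$-martingale $\ell_\tau(s_t)$ frozen when it first exceeds 2. A query to crowd $i$ adds at most $4\chi_i^2$ to its variance, so $\mathbb E_0(\ell'-1)^2\le4\kappa\langle w,r\rangle$.

Whether or not freezing occurs, $(1-\ell_\tau(s_T))_+\le|\ell'-1|$. So the runs under $\tau$ and under $\mathbb P_0$ are within total variation distance $2\sqrt{\kappa\langle w,r\rangle}$. Averaged over the renamings of $\tau$, the output under $\mathbb P_0$ is correct with probability exactly $1/n$. Hence $1-\mathrm{err}_\mu(\pi)\le\Phi(w)$.

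*The monitor nearly attains $\Phi(w)$.* Choose $\gamma$ in Lemma 2 so that $K=\eta^2/\kappa$. This $\gamma$ is the stated budget. Show the monitor the single vector $w$, and guess uniformly if it does not halt.

If $\langle w,r\rangle\ge K$, this policy is correct with probability at least $1-3\eta$. Otherwise it is correct with probability at least $\frac1n-\eta$, while $\phi(\langle w,r\rangle)\le\frac1n+2\eta$. Overall it is correct with probability at least $\Phi(w)-3\eta$.

*Learning $w$.* On each training microtask, buy $O(\kappa\log(kM/\eta)/(\eta^2c_i))$ responses from crowd $i$. Let $\hat r_i$ be the squared empirical gap divided by $c_i$. By (F1), with probability at least $1-\eta$ all estimates satisfy $|\sqrt{\hat r_i}-\sqrt{r_i}|\le\eta/\sqrt\kappa$. By the triangle inequality in $L^2(w)$, replacing $r$ by $\hat r$ then changes $\phi(\langle w,r\rangle)$ by at most $2\eta$, for every $w$.

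The superlevel sets of $r\mapsto\phi(\langle w,r\rangle)$ are halfspaces. By (F2), with probability at least $1-2\eta$ the average of $\phi(\langle w,\hat r\rangle)$ over the training microtasks is within $O(\eta)$ of $\Phi(w)$ for all $w$. Maximize this concave average to within $\eta$, and rescale $\eta$. ∎

## 7 The bi-criteria objective and other extensions

**Expected cost.** In [AAKS13] there is no cap on spending. The aim is a small expected cost at a tolerable error rate, and a monetary penalty for mistakes is suggested as an alternative. Both objectives are learnable. In (a) below, the unit of money is any known upper bound on the optimal cost. In (b), it is the penalty.

**Theorem 11.** *For workloads on $\mathcal T_\kappa$, each of the following can be learned with probability at least $1-\eta$ from $n(k/\eta)^{O(\kappa\eta^{-2}\log(1/\eta))}$ unlabeled microtasks.*

- *(a) Given $\delta$, a policy with error rate at most $\delta+\eta$ and expected cost at most $C^*+\eta$. Here $C^*=\inf\{\mathrm{cost}_\mu(\pi):\mathrm{err}_\mu(\pi)\le\delta\}$ is assumed to be less than 1.*
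- *(b) A policy for which $\mathrm{cost}_\mu+\mathrm{err}_\mu$ is within $\eta$ of the infimum over all policies.*

*Proof.* It suffices to compete with policies of expected cost at most 1. In (b) this is because guessing has total loss below 1. Stopping such a policy before it spends more than $1/\eta$ adds at most $\eta$ to its error rate, by Markov's inequality.

Take $1/\eta$ as the unit of money, and use the construction of Section 4.1 with both parameters set to $\eta^2$. Let $\hat e(\pi)$ and $\hat c(\pi)$ be the clipped error and cost under $\hat\mu$, in the original units. By Lemmas 4–6, with probability at least $1-\eta$, all policies with budget $1/\eta$ satisfy
$$\mathrm{err}_\mu(\pi^+)-O(\eta)\le\hat e(\pi)\le\mathrm{err}_\mu(\pi)+4\eta,$$
$$\mathrm{cost}_\mu(\pi^+)-O(\eta)\le\hat c(\pi)\le\mathrm{cost}_\mu(\pi)+O(\eta).$$
For (a), minimize $\hat c$ over randomized policies subject to $\hat e\le\delta+5\eta$. For (b), minimize $\hat c+\hat e$. Output the monitored minimizer and rescale $\eta$. ∎

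**Adversarial order.** The microtasks need not be independent draws.

**Corollary 12.** *Let any fixed sequence of $L$ microtasks from $\mathcal T_\kappa$ arrive online, each with randomly renamed options, and let $\mu$ be its average workload. There is an algorithm, using no labels, with expected average cost at most $1+2\gamma$ and expected average error rate at most $\mathrm{OPT}(\mu)+\eta$, provided that*
$$L\ge n^{O(1)}(k/\eta)^{O(\kappa\log(1/\eta)/\gamma)}\log(2/\min_ic_i).$$

*Proof.* The output of the learner in Theorem 3 is determined by $M$ tallies and $M$ renamings. It therefore lies in a fixed class $\Pi$ with
$$\ln|\Pi|=O\Big(Mkn\log\frac{kn}{\eta\min_ic_i}\Big).$$
Applying Theorem 3 to $\mu$ shows that some policy in $\Pi$ has error rate at most $\mathrm{OPT}(\mu)+\eta$.

For each microtask, imagine a fitted copy drawn in advance. Define the loss of a policy as its error rate on this copy, averaged over renamings. By Lemma 6, the expected loss is within $3\eta$ of the true error rate.

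In each round, pay for the fitted copy with probability $q=\Theta(\gamma\eta^2/(k^2n))$. This adds at most $\gamma$ to the expected cost. Exponential weights over $\Pi$, with losses in $[0,1]$ revealed with probability $q$, has expected regret $O(\sqrt{L\ln|\Pi|/q})$ [CLS05]. This is at most $\eta L$ for the stated $L$. Rescale $\eta$. ∎

## 8 Related work

The single-microtask model is from [AAKS13]. That paper also separates crowd selection from stopping, as we do, although our stopping rule buys its own responses. Its follow-up [AAK+16] tunes parametric stopping rules on workloads and studies the automatic creation of gold labels.

Other theory for crowdsourcing many tasks assumes a known prior or a parametric model of workers and tasks [KOS14, CLZ15, KO16]. Kamar, Hacker and Horvitz [KHH12] learn models for hiring decisions from labeled data. Recent work studies prior-informed stopping for one source [HMZ26], sequential choice among sources with given accuracies [LLL+26], and asymptotically optimal source selection for a single test [SWJ26]. We know of no earlier polynomial bound for learning fully adaptive crowd selection under arbitrary correlations.

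The closest results on learning adaptive policies come from other problems. For Pandora's box, polynomially many samples suffice under product distributions [GHTZ21]. Under correlations, Chawla et al. [CGT+20] observe that the fully adaptive optimum cannot be learned, and they compete with partially adaptive policies instead. Theorem 9 adapts their idea that one observation can encode where to look next. Theorem 3 shows that agreement on a binary answer removes this obstacle. For general Bayesian decision problems, Rimon, Tamar and Adler [RTA22] estimate the prior, with bounds exponential in its dimension.

The monitor builds on multi-scale searches for a biased coin [JHR16]. Its nearest relative is the two-expert comparison of Saad, Verzelen and Carpentier [SVC23], which corresponds to two options and uniform $w$, with additional logarithmic factors. These factors matter here because $K$ appears in an exponent.

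Clipping likelihood ratios is standard in importance sampling [Ion08], and sample sizes exponential in the information appear in [CD18]. Theorem 7 uses Shannon's random coding argument. Its crowd-by-crowd accounting is in the spirit of [LV21].

## 9 Open questions

**Learning the Bayes benchmark.** The main question is computational. For two options and fixed $\eta$, can a polynomial-time learner use a constant multiple of the budget? Our lower bound also leaves open the regime $\gamma\ll\eta$, the right dependence on $\kappa$, and the right exponent in Theorem 11.

**Extended models.** Bounded spread is sufficient for polynomial learning with many options. It would be useful to know the weakest natural condition that suffices. It is also open what survives when a few crowds favor a wrong option, since the monitor trusts any crowd that passes a trial.

## Appendix: a missing proof from Section 4

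**Claim 13.** *The runs of a policy with budget $b$ under response distributions $D$ and $D'$ are within total variation distance $\sqrt b\;d(D,D')$.*

*Proof.* Fix the policy's coins and write $d=d(D,D')$. Let $A$ be the Hellinger affinity $\sum_h\sqrt{\mathbb P_D[h]\,\mathbb P_{D'}[h]}$, where $h$ ranges over complete runs. We show that $A\ge1-bd^2/2$ by induction on the depth of the policy.

If the policy asks nothing, then $A=1$. Otherwise, suppose it first asks crowd $i$, and let $A_x$ be the affinity of the continuation after response $x$. By induction, $A_x\ge1-(b-c_i)d^2/2$. Also,
$$\sum_x\sqrt{D_i(x)D_i'(x)}\ge1-c_id^2/2.$$
Since $A=\sum_x\sqrt{D_i(x)D_i'(x)}\,A_x$, and $uv\ge u+v-1$ for $u,v\in[0,1]$, we get $A\ge1-bd^2/2$.

Finally, the total variation distance is at most $\sqrt{2(1-A)}\le\sqrt b\,d$. ∎
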